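# The cost of globally guaranteed optimization with hierarchical low rank

Claude

*Autonomous unpublished manuscript*

**Low-rank models are used to guide evolutionary search, but it has been unclear how many evaluations a global guarantee requires in high dimension. Here we answer this question for Lipschitz functions on $[0,1]^d$ that have rank at most $r$ along a known hierarchy of the variables, assuming exact evaluations. For fixed $r\ge3$ and fixed small additive error, the number of evaluations needed on the worst hierarchy has logarithm $d^{(r-2+o(1))/\log_2\log_2d}$. Bounded rank therefore removes the curse of dimensionality on every hierarchy, although on balanced ones even quasi-polynomially many evaluations do not suffice. If the rank grows with $d$, the curse is absent precisely when $r=o(\log d)$. The upper bounds are attained by a deterministic method that alternates low-rank learning with recombination and selection, and needs no incoherence or gap between optima. The lower bounds hold for all adaptive randomized algorithms. Weaker upper bounds persist under sufficiently small model and evaluation errors.**

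Minimizing a general Lipschitz function takes exponentially many evaluations in the dimension [1], so a useful global guarantee must exploit structure. Li et al. [2] proposed low rank as that structure. Their optimizer, EVOLER, reconstructs the objective from sampled fibres and searches near the minimum of the reconstruction. Its cost contains a factor $r^{d-1}$. They suggested hierarchical reconstruction as a remedy, with an estimated cost that is still exponential in $\sqrt d$, and asked whether the requirements on the problem could be weakened. Related optimizers use tensor trains [3].

The obstacle is that a low-rank function can hide its minimum in a region that no sample meets. Worst-case uniform recovery is well understood for smooth functions of rank one, where the task is to construct point sets that detect every large function [4–6]. For hierarchical tensors [7] and tensor trains [8], cross approximation works once suitable pivots have been found [9,10]. Exact learning algorithms rely on an oracle that supplies counterexamples [11,12]. Approximation theorems count parameters rather than evaluations [13], and recent certified optimizers take an explicit decomposition as input [14]. To our knowledge, no subexponential bound was known for black-box minimization of Lipschitz functions of bounded hierarchical rank.

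In this article we prove such a bound and show that its exponent is asymptotically exact. The main finding is that hierarchical rank limits how well a function can hide. A low-rank function that vanishes on all sufficiently sparse mutations of one individual must vanish on a subgrid in which almost every variable is free. The Lipschitz condition then controls the few remaining variables. The number of simultaneous mutations needed is governed by a combinatorial problem about counting on a tree with few states.

## Evolutionary computation with hierarchical learning

Logarithms are to base 2, $d\ge2$ and $0<\varepsilon<1$. A *hierarchy* $\mathcal T$ is a binary tree of subsets of $[d]$. Its root is $[d]$, its leaves are the singletons, and each internal node is the disjoint union of its two children. A *slice* of $f$ at a node $t$ is a function of $x_t$ obtained by fixing the other variables. We say that $f$ has *rank at most $r$ on $\mathcal T$* if its slices at each node span a space of dimension at most $r$. This is the usual hierarchical Tucker rank [7].

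We consider $f:[0,1]^d\to\mathbb R$ of rank at most $r$ on $\mathcal T$ that satisfy

$$|f(x)-f(y)|\le\frac1d\sum_{i=1}^d|x_i-y_i|.\tag{1}$$

For example, an average of univariate 1-Lipschitz functions satisfies (1) and has rank at most 2 on every hierarchy.

Let $Q(\varepsilon,\mathcal T,r)$ be the least worst-case number of evaluations needed to find $x$ with $f(x)\le\min f+\varepsilon$, given $\mathcal T$ and $r$. Let $Q(\varepsilon,d,r)$ be its maximum over $\mathcal T$. Evaluations and real arithmetic are exact, except in Theorem 4. Our upper bounds are deterministic. Our lower bounds also cover randomized algorithms with success probability $1/2$.

### Learning the representation

Put $N=\lceil4/\varepsilon\rceil$ and $\Gamma=\{0,1/N,\dots,(N-1)/N\}$. Write $|y|$ for the number of non-zero coordinates of $y$, and define

$$B_j(t)=\{y\in\Gamma^t:|y|\le j\},\qquad B_j=B_j([d]).$$

Thus $B_1$ consists of the fibres through the origin, and $B_D$ consists of all mutations of the origin in at most $D$ coordinates. The first stage builds a hierarchical cross interpolant $g$ and tests it on $B_D(t)$ at every node $t$. Each failed test increases the rank of the model at some node.

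### Evolutionary computation

The second stage keeps a population of partial solutions at each node. It recombines the populations of the two children and selects a diverse subset of the offspring. The best and worst individuals at the root, as judged by $g$, are then evaluated on $f$. If either prediction is wrong, the method returns to the first stage. Otherwise it outputs the best individual.

The radius $D$ must be *sufficient* for $(\mathcal T,r,\delta)$. This combinatorial property, defined in Methods, ensures that the model is exact once a fraction $\delta$ of the variables is set to zero.

**Proposition 1.** *If $D$ is sufficient for $(\mathcal T,r,\varepsilon/2)$, the method returns a point within $\varepsilon$ of the minimum value. It uses $O(d^2r^4|B_D|)$ evaluations and $(dr)^{O(1)}|B_D|+(dr/\varepsilon)^{O(r^2)}$ arithmetic operations.*

## Results

### Problems of fixed rank

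**Theorem 1.** *Fix $r\ge3$ and $0<\varepsilon<2^{-10}$. As $d\to\infty$,*

$$\log Q(\varepsilon,d,r)=d^{\frac{r-2+o(1)}{\log\log d}}.$$

*The upper bound holds for every fixed $\varepsilon$ and also bounds the number of arithmetic operations. The lower bound holds on a balanced hierarchy.*

The cost is eventually smaller than $2^{d^c}$ for every $c>0$, and larger than $2^{(\log d)^C}$ for every $C$.

### Onset of the curse of dimensionality

Let the rank $r=r(d)$ vary. The *curse of dimensionality* holds if there are $\varepsilon,\gamma>0$ such that $Q(\varepsilon,d,r(d))\ge2^{\gamma d}$ for infinitely many $d$.

**Theorem 2.** *The curse holds if and only if $\limsup r(d)/\log d>0$. More precisely:*

1. *If $r=o(\log d)$, then $2^{o(d)}$ evaluations and operations suffice for every fixed $\varepsilon$.*
2. *For every $c>0$ there are $\varepsilon,\gamma>0$ such that $Q(\varepsilon,d,r)\ge2^{\gamma d}$ whenever $d$ is large and $r\ge c\log d$.*

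The tensor reconstruction in [2] uses multilinear (Tucker) rank, which restricts only the slices at single variables. That hypothesis cannot support a subexponential worst-case guarantee.

**Corollary.** *For $\varepsilon<1/384$, minimizing functions that satisfy (1) and have multilinear rank at most 2 requires at least $2^{d/8-1}-1$ evaluations.*

### Problems of polynomial cost

At each internal node, call a smaller child *light* and the other *heavy*, breaking ties arbitrarily. Let $\Delta$ be the largest number of light children on a path from the root to a leaf. The linear hierarchy of a tensor train has $\Delta=1$.

**Theorem 3.** *For every hierarchy, $Q(\varepsilon,\mathcal T,r)\le(d/\varepsilon)^{O(r^\Delta/\varepsilon)}$. If $r\le2$, then also $Q(\varepsilon,d,r)\le(d/\varepsilon)^{O(1/\varepsilon^2)}$.*

At fixed small error, the cost is therefore polynomial uniformly over hierarchies exactly when $r\le2$.

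### Approximately low-rank problems

**Theorem 4.** *Let $D$ be sufficient for $(\mathcal T,6r+1,\varepsilon/8)$, and put $\tau=(\varepsilon/(100dr))^{D+1}$. Suppose that $f$ satisfies (1) and is uniformly within $\tau$ of a function of rank at most $r$ on $\mathcal T$. Then the values of $f$ on $B_D$, each known to within $\tau$, determine a point $x$ with $f(x)\le\min f+\varepsilon$.*

For fixed $r$ and $\varepsilon$, one can take $D=d^{O(r/\log\log d)}$ on every hierarchy. On the linear hierarchy one can take $D=O(r/\varepsilon)$, so that the tolerance is inverse polynomial in $d$. Theorem 4 bounds evaluations only, and we make no claim about its running time.

## Discussion

These results show how far the hierarchical remedy suggested in [2] can go when it is formalized through hierarchical rank. It removes the curse of dimensionality for all ranks $o(\log d)$, without assumptions on the position, separation or number of local optima. On balanced hierarchies, however, no optimizer has polynomial worst-case cost at rank 3.

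Theorems 1 and 2 remain true if the right side of (1) is replaced by $(d^{-1}\sum_i|x_i-y_i|^p)^{1/p}$ for any fixed $1\le p<\infty$. The upper bounds only need $\delta=(\varepsilon/2)^p$ in place of $\varepsilon/2$, and the hard functions belong to these larger classes.

Our bounds are worst-case and asymptotic. The $o(1)$ term converges slowly, and we do not claim that the method is competitive on small benchmarks. We leave open the case $p=\infty$ and the cost of optimization when the hierarchy is unknown.

## Methods

Auxiliary symbols are local to each subsection.

### Reducing exploration to counting

A *counter* of integer range $D\ge1$ assigns a set of *levels* $A_t\subseteq\{1,\dots,D\}$ to each internal node. Given a set $S\subseteq[d]$ of *frozen* leaves, define $\ell_t$ from the leaves upwards. Frozen leaves have $\ell_t=0$ and other leaves have $\ell_t=1$. At a node with children $a,b$, put

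$$\ell_t=\max\{\alpha\in A_t\cup\{0\}:\alpha\le\ell_a+\ell_b\}$$

if $\ell_a+\ell_b\le D$, and $\ell_t=\infty$ otherwise. The set $S$ is *safe* if every $\ell_t$ is finite.

For $0<\delta<1$, call $t$ *small* if $|t|\le\delta d$ and *large* otherwise. A counter is *admissible* if small nodes have at most $r-1$ levels and large nodes have at most $r$. We call $D$ **sufficient** for $(\mathcal T,r,\delta)$ if every admissible counter of range $D$ has a safe set of size at most $\delta d$.

The next lemma filters evaluations by Hamming weight. Related filtrations underlie low-weight hitting sets in algebraic complexity [15] and for regular branching programs [16].

**Lemma 1.** *For each node $t$, let $V_t$ be a linear space of functions on $\Gamma^t$. Assume that slices of members of $V_t$ at a child $a$ lie in $V_a$, and that the restriction of $V_t$ to $B_D(t)$ has dimension at most $r$. If $D$ is sufficient for $(\mathcal T,r,\delta)$, there is a set $S$ with $|S|\le\delta d$ such that every $\varphi\in V_{[d]}$ that vanishes on $B_D$ also vanishes at all grid points $y$ with $y_S=0$.*

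*Proof.* If all of $V_t$ vanishes at the origin for some small $t$, take $S=t$. This works because the slices of $\varphi$ at $t$ lie in $V_t$.

Otherwise, let $A_t$ consist of those $j\in\{1,\dots,D\}$ for which

$$\dim V_t|_{B_j(t)}>\dim V_t|_{B_{j-1}(t)}.$$

At small nodes this dimension is already 1 for $j=0$, so the counter is admissible. Take a safe set $S$ with $|S|\le\delta d$, and let $y_S=0$.

We show by induction that any $\varphi\in V_t$ vanishing on $B_{\ell_t}(t)$ vanishes at $y_t$. This is clear at leaves. At an internal node there is no level in $(\ell_t,\ell_a+\ell_b]$, so $\varphi$ vanishes on $B_{\ell_a+\ell_b}(t)$. For each $u\in B_{\ell_a}(a)$, the slice $\varphi(u,\cdot)$ vanishes on $B_{\ell_b}(b)$, and hence at $y_b$. Thus $\varphi(\cdot,y_b)$ vanishes on $B_{\ell_a}(a)$, and hence at $y_a$. Finally, $\ell_{[d]}\le D$. ∎

We will use two facts about a path from the root to a leaf. It enters a light child at most $\log d$ times, and it does so from a large node at most $1+\log(1/\delta)$ times. Both hold because entering a light child at least halves the size.

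### Choosing the radius for fixed rank

**Lemma 2.** *Fix $r\ge3$ and $\delta$. For large $d$ there is a radius $D$, sufficient on every hierarchy, with*

$$\log D=(r-2+o(1))\frac{\log d}{\log\log d}.$$

*Proof.* Put $p=r-2$, $L=\log d$, $m=\lceil\log L\rceil$ and

$$K=\left\lceil\frac{pL}{m^2(m-4\log m)}\right\rceil,\qquad D=2^{K(m^2+m)}.$$

Then $D$ has the stated size. Given an admissible counter, we construct a random safe set by sending upper bounds on $\ell_t$, called *tokens*, down the tree.

Choose independent tokens $s_0,\dots,s_{K-1}$, with $\log s_j$ uniform on

$$[\,j(m^2+m),\ j(m^2+m)+m^2\,].$$

Then $1\le s_j\le D/2$ and $s_{j+1}\ge2^ms_j$. We say that an internal node $t$

- is *clear* for $s$ if it has no level in $[1,s]$;
- *blocks* $s$ if it is small and has a level in $(s,2s]$;
- is *exceptional* if, for some $j$, it has a level in $(s_j,(1+2^{-m})s_j]$, or it is large and has a level in $(s_j,2s_j]$.

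All tokens arrive at the root. A token is *present* at $t$ if it arrives there or if $t$ is clear for it. Each present token is sent to both children, unless $t$ blocks it. A blocked token is sent to one child $c$, chosen with probability $1/2$ if $t$ is clear for it, and with probability $|c|/|t|$ otherwise. All these choices are independent.

Freeze the leaves at which no token arrives. Also freeze all leaves in light children of exceptional nodes.

*Safety.* We claim that $\ell_t$ is at most the largest token arriving at $t$, and is zero if none arrives. This holds at leaves. Suppose that it holds at the children $a,b$ of $t$. If no token is present at $t$, then $\ell_t=0$. Otherwise let $s$ be the largest present token, so that $\ell_a+\ell_b\le2s\le D$. There are three cases.

- If $t$ is exceptional, its light child is frozen, so $\ell_a+\ell_b\le s$.
- If $t$ is not exceptional and does not block $s$, it has no level in $(s,2s]$.
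- If $t$ is not exceptional and blocks $s$, one child receives only smaller tokens. Hence $\ell_a+\ell_b\le(1+2^{-m})s$, and there is no level in $(s,(1+2^{-m})s]$.

In each case $\ell_t\le s$. If $s$ did not arrive at $t$, then $t$ is clear for $s$, so $\ell_t=0$. This proves the claim, and the frozen set is safe.

*Exceptional nodes.* The ranges of the tokens are disjoint. For any level $\alpha$ and any $\kappa>0$, it follows that

$$\sum_j\Pr\{s_j<\alpha\le(1+\kappa)s_j\}\le\frac{\log(1+\kappa)}{m^2}.\tag{2}$$

A small node is therefore exceptional with probability at most $2r/(Lm^2)$, and a large node with probability at most $r/m^2$. A given leaf lies in the light child of an exceptional node with probability at most $r(3+\log(1/\delta))/m^2=o(1)$.

*Arrival of tokens.* Fix a leaf. For each of its proper ancestors $t$, let $w_t=\log(|t|/|c|)$, where $c$ is the child containing the leaf. Then $\sum_tw_t=L$. Let $A_t'$ be $A_t$ with its least element removed if $t$ is small, and the empty set if $t$ is large. Thus $|A'_t|\le p$. Define

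$$W(s)=\sum_{t:\ A'_t\cap(s,2s]\ne\emptyset}w_t.$$

By (2), $\sum_j\mathbb E\,W(s_j)\le pL/m^2$.

Condition on the value $s$ of a token. It is certainly present at the lowest ancestor that is clear for $s$, or at the root if there is no such ancestor. From that node downwards, at most one ancestor is clear for $s$. Every other ancestor on this part of the path has a level in $[1,s]$, so if it blocks $s$, it contributes to $W(s)$. The token therefore reaches the leaf with probability at least $2^{-1-W(s)}$.

Different tokens have independent values and routes. By Jensen's inequality, the probability that none arrives is at most

$$\exp\Big(-\tfrac12\sum_j\mathbb E\,2^{-W(s_j)}\Big)\le\exp\Big(-\tfrac K2\,2^{-pL/(Km^2)}\Big)\le e^{-pm/4}.$$

The last step uses $K\ge pL/m^3$, $pL/(Km^2)\le m-4\log m$ and $2^m\le2L$.

The expected number of frozen leaves is thus $o(d)$, uniformly over hierarchies and admissible counters. ∎

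### Choosing the radius for growing rank

**Lemma 3.** *For each $\delta$ there are constants $C_\delta$ and $d_\delta$ such that, for all $d\ge d_\delta$, all $r$ and all hierarchies, some $D\le C_\delta\,rd/\log d$ is sufficient.*

*Proof.* Put $\eta=32\log(2/\delta)/\log d$. For large $d$ we have $d^{-1/2}\le\eta\le1/2$. Order the leaves depth first, visiting light children first.

Mark the root and proceed recursively. A marked node $t$ is *terminal* if $\eta|t|<1$. Otherwise, let $E_t$ consist of its first $\lfloor\eta|t|\rfloor$ leaves, and mark the maximal nodes $t_1,t_2,\dots$ contained in $t\setminus E_t$. The blocks $E_t$ and the terminal nodes partition $[d]$.

The nodes inside $t$ that meet both $E_t$ and $t\setminus E_t$ form a path. Each $t_j$ is the heavy child of a node on this path, after which the path can continue only in the light child. Listing the $t_j$ from the top and putting $x_j=|t_j|/|t|$, we obtain

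$$x_j\le2^{1-j},\qquad\sum_jx_j\le1-\eta/2.$$

Let $\beta=\eta/16$. Convexity in the exponent gives $x^{1-\beta}\le x+2\beta\sqrt x$. Since $\sum_j\sqrt{x_j}<4$, we have $\sum_jx_j^{1-\beta}\le1$. By induction, the terminal nodes inside a marked node $t$ have total size at most $|t|(\eta|t|)^{-\beta}$. At the root this is at most $d^{1-\eta/32}=\delta d/2$. Freeze all leaves of terminal nodes.

Now put $\gamma=2r\eta/\delta$ and $D=\lceil(\gamma+\eta)d\rceil$. Given an admissible counter, draw $z$ uniformly from $[0,\gamma]$. Freeze $E_t$ if $t$ has a level in $(z|t|,(z+\eta)|t|]$. This happens with probability at most $r\eta/\gamma=\delta/2$, so the expected number of frozen leaves is at most $\delta d$.

It remains to show by induction that $\ell_t\le z|t|$ at every marked node. At terminal nodes $\ell_t=0$. At any other marked node, rounding only decreases sums. Every sum formed in combining the $t_j$ and the leaves of $E_t$ is therefore at most $z|t|$ plus the number of unfrozen leaves of $E_t$. This is at most $D$. If $E_t$ is frozen, the claim follows at once. If not, the sum at $t$ is at most $(z+\eta)|t|$ and is rounded down to at most $z|t|$. The frozen set is thus safe for every $z$. ∎

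### Choosing the radius in the polynomial cases

The following bound is an analogue of the length–width inequality of Moore and Shannon [17].

**Lemma 4.** *The radius $\lceil2r^\Delta/\delta\rceil$ is sufficient. If $r\le2$, so is $\lceil4/\delta^2\rceil$.*

*Proof.* Let $q_t=\max(1,|A_t|)$ and $D_{[d]}=D/2$. If $t$ has heavy child $a$ and light child $b$, put $D_a=D_t$ and $D_b=D_t/q_t$. For $s>0$, let $c_t(s)$ be the least number of frozen leaves of $t$ that makes $\ell_t<s$. Let $\bar c_t$ be its mean for $s$ uniform on $(0,D_t]$.

Let $u(s)$ be the distance from $s$ to the next larger level of $t$, truncated at $D_t$. For non-integer $s\le D_t$, the inequalities $\ell_a<s$ and $\ell_b<u(s)$ imply $\ell_t<s$. Hence $c_t(s)\le c_a(s)+c_b(u(s))$.

For $v\le D_t$ we have $\Pr\{u(s)<v\}\le q_tv/D_t$, so $u(s)$ stochastically dominates a uniform variable on $(0,D_b]$. As $c_b$ is non-increasing, $\bar c_t\le\bar c_a+\bar c_b$. At a leaf, $\bar c_t\le1/D_t$.

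Some safe set therefore has size at most $2dP/D$, where $P$ is the largest product of the $q_t$ over the light steps of a path. Always $P\le r^\Delta$. If $r\le2$, then $q_t=1$ at small nodes, so $P\le2/\delta$. ∎

### Reconstructing and repairing the model

The model is a hierarchical cross interpolant [9], and its repair follows the exact learning algorithms for weighted automata [11,12].

At each non-root node we keep lists $R_t\subseteq\Gamma^t$ and $C_t\subseteq\Gamma^{[d]\setminus t}$ of equal length, such that the matrix $F_t=f(R_t,C_t)$ is invertible. Initially the lists are empty. At the root, $C_{[d]}$ consists of the empty assignment.

Define row vectors $g_t(y)$ indexed by $C_t$. At a leaf, $g_t(y)=f(y,C_t)$. At a node with children $a,b$, put

$$g_t(y)=\sum_{u\in R_a}\sum_{v\in R_b}\alpha_u\beta_v\,f(u,v,C_t),\qquad\alpha=g_a(y_a)F_a^{-1},\quad\beta=g_b(y_b)F_b^{-1}.\tag{3}$$

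The model is $g=g_{[d]}$. A *mismatch* is a pair $(t,y)$ with $g_t(y)\ne f(y,C_t)$.

To repair a mismatch, descend until neither child has a mismatch at its part of $y$. Leaves have no mismatches, so we stop at an internal node $t$. Choose $c\in C_t$ at which the two vectors differ. If

$$f(y_a,y_b,c)-\sum_u\alpha_uf(u,y_b,c)\ne0,$$

append $y_a$ to $R_a$ and $(y_b,c)$ to $C_a$. Otherwise, (3) shows that some $u\in R_a$ satisfies

$$f(u,y_b,c)-\sum_v\beta_vf(u,v,c)\ne0,$$

and we append $y_b$ to $R_b$ and $(u,c)$ to $C_b$.

In either case the displayed number is the Schur complement in the enlarged matrix, which is therefore invertible. No list can be longer than $r$, so there are at most $(2d-2)r$ repairs in total.

Each pass of the method first looks for a mismatch among all pairs $(t,y)$ with $y\in B_D(t)$. If it finds one, it makes a repair and starts a new pass. Otherwise it runs the evolutionary stage.

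### Recombination and selection

This stage is dynamic programming over nets, a technique also used for matrix product states [18]. The *state* of $y\in\Gamma^t$ is $w_t(y)=(1,g_t(y))$. It has at most $r+1$ coordinates and, by (3), is bilinear in the states of the children. Give the span of the states the norm

$$\|w\|=\min\Big\{\sum_y|c_y|:w=\sum_yc_yw_t(y)\Big\}.$$

This norm is submultiplicative under the bilinear map, and every state has norm at most 1. It is used only in the analysis.

Put $\eta=\varepsilon/(8d)$. At a leaf, the population is $P_t=\Gamma$. At an internal node, form the offspring $P_a\times P_b$. Among their states, choose a basis of their span with maximum volume. By Cramer's rule, all offspring have coordinates in $[-1,1]$ in this basis. Divide the coordinate cube into cells of side at most $\eta/(r+1)$, and keep one offspring from each occupied cell.

States in one cell differ by at most $\eta$ in norm. By induction, every $y\in\Gamma^t$ has a representative $y'\in P_t$ with

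$$\|w_t(y)-w_t(y')\|\le\eta(|t|-1).\tag{4}$$

Populations have size $(dr/\varepsilon)^{O(r)}$, so exhaustive search finds the bases in $(dr/\varepsilon)^{O(r^2)}$ operations.

Let $x^-$ and $x^+$ minimize and maximize $g$ on $P_{[d]}$. If either gives a mismatch, we repair it and start a new pass. Otherwise we output $x^-$.

*Proof of Proposition 1.* There are at most $2dr$ passes, each using $O(dr^3|B_D|)$ evaluations. With the population bounds, this gives the stated costs.

At termination, put $\Omega=\max_{\Gamma^d}|g-f(0)|$. By (4), every grid point has a representative whose model value differs from its own by at most $\varepsilon\Omega/8$. Since $g(x^\pm)=f(x^\pm)$, condition (1) gives $|g-f(0)|\le1$ on $P_{[d]}$. Hence $\Omega\le1+\Omega/8$, so $\Omega\le2$ and

$$f(x^-)=g(x^-)\le\min g+\varepsilon/4.$$

Let $V_t$ be spanned by the grid slices of $f$ at $t$ and the coordinates of $g_t$. By (3), these spaces have the slice property of Lemma 1. On $B_D(t)$, each coordinate of $g_t$ agrees with a slice of $f$, so the restriction of $V_t$ has dimension at most $r$. Obtaining $r$ here, rather than $2r$, is what makes the exponent in Theorem 1 sharp.

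Lemma 1, applied to $f-g$, gives a set $S$ with $|S|\le\varepsilon d/2$ such that $f=g$ at grid points with $y_S=0$. Round a minimizer of $f$ to the grid and set its coordinates in $S$ to zero. By (1), $\min g\le\min f+\varepsilon/4+\varepsilon/2$. ∎

*Proof of the upper bounds in Theorems 1–3.* We have $|B_D|\le(dN)^D$, and $|B_D|\le(edN/D)^D$ if $D\le d$. The first estimate and Lemmas 2 and 4 give the upper bounds of Theorems 1 and 3. If $r=o(\log d)$, Lemma 3 gives $D=o(d)$, and the second estimate gives $|B_D|=2^{o(d)}$. ∎

### Hiding a global optimum

Put $k=\lfloor\log d\rfloor$ and $n=2^k$. An *amplifier* is a function of inputs in $[0,1]$ placed at the leaves of a perfect binary tree. It takes values in $[0,1]$ and is affine in each input. It has *width at most $r$* if, at each node, its slices and the constants together span a space of dimension at most $r$. Feeding disjoint copies of one amplifier into another preserves a common bound on the width. Recursive amplification of probabilities goes back to [17,19]; here we must also control the rank and every partial derivative.

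**Lemma 5.** *Let $\Phi$ be an amplifier with $n$ inputs and width at most $r$, with $|\partial_i\Phi|\le\Lambda/n$ and $\Phi(1,\dots,1)\ge1/2$. Suppose that $\Pr\{\Phi(Y)\ne0\}\le\rho$ whenever the $Y_i$ are independent and $\Pr\{Y_i\ne0\}\le\pi$. Then*

$$Q(\varepsilon,d,r)\ge\frac1{2\rho}-1\qquad\text{for }\varepsilon<\frac\pi{8\Lambda}.$$

*Proof.* Let $\psi(u)=\max(0,1-2|u|/\pi)$. For $z\in[0,1]^n$, put

$$f_z(x)=-\frac\pi{4\Lambda}\,\Phi\big(\psi(x_1-z_1),\dots,\psi(x_n-z_n)\big).$$

Attach each of the $d-n$ unused variables as the sibling of a different leaf. On the resulting balanced hierarchy, $f_z$ has rank at most $r$. Its Lipschitz constant in each variable is at most $1/(2n)\le1/d$, and $\min f_z\le-\pi/(8\Lambda)$.

Run an algorithm that makes at most $Q$ evaluations on the zero function, and draw $z$ uniformly and independently. With probability at least $1-(Q+1)\rho$, the function $f_z$ vanishes at all queried points and at the output. In that event, the algorithm with the same random choices behaves identically on $f_z$ and fails. Hence $(Q+1)\rho\ge1/2$. ∎

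### Hard problems of fixed rank

Fix $p=r-2\ge1$ and put

$$\lambda=\left\lceil\frac{\log(8pk)}p\right\rceil,\qquad J=(p+1)\lambda,\qquad M=2^J.$$

Take $d$ large, so that in particular $2^\lambda\ge p\lambda$. The amplifier has a shallow lower part and a main upper part.

*Lower part.* For $q$ inputs, define

$$\Psi_q(y)=\frac1q\Big(\sum_iy_i-1+\prod_i(1-y_i)\Big).$$

This amplifier has width at most 3 and partial derivatives in $[0,1/q]$. Its value is at least the mean input minus $1/q$, and it vanishes unless at least two inputs are non-zero.

Stack $J$ layers, using $q=2^{j+3}$ in layer $j=0,\dots,J-1$. On the all-ones input, the output is at least $3/4$. A layer changes the probability of a non-zero value from at most $\pi$ to at most $(q\pi)^2/2$. Starting from $2^{-7}$, this probability is at most $2^{-2j-7}$ after $j$ layers, and thus below $1/(2M^2)$ at the end. The height left for the upper part is

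$$k'=k-J(J+5)/2=(1-o(1))k.$$

*Upper part.* Put $H=\lfloor k'/\lambda\rfloor-p+1$, so that $(H-1+p)\lambda\le k'<(H+p)\lambda$. Every node of a perfect tree of height $k'$ has *stores* numbered $0,\dots,H$. At a leaf, store 0 contains the input and the others are empty. For $i<H$, define capacities

$$\kappa_i(h)=2^{i\lambda}(h-i\lambda+1),\qquad i\lambda\le h\le(i+p)\lambda.$$

When two nodes of height $h$ with contents $u_i$ and $v_i$ are merged, define the *overflow*

$$o_i=\begin{cases}u_iv_i/\kappa_i(h),&0\le i<H\text{ and }i\lambda\le h<(i+p)\lambda,\\0,&\text{otherwise}.\end{cases}$$

Store $i$ of the parent receives

$$u_i+v_i-o_i+o_{i-1}.\tag{5}$$

If $h+1=(i+p)\lambda$, store $i$ is then emptied and its contents are discarded. The output is $2^{-k'}$ times the content of store $H$ at the root. We check five properties.

*Capacities are respected.* We show by induction that contents at height $h$ are non-negative, have sum at most $2^h$, and do not exceed any capacity that is defined, even before discarding. Non-negativity follows from $o_i\le u_i$, and (5) conserves the total. At $h=i\lambda$, the capacity bound follows from the bound on the sum. For $i\lambda\le h<(i+p)\lambda$, writing $\kappa=\kappa_i(h)$, we have

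$$u_i+v_i-o_i=\kappa-\frac{(\kappa-u_i)(\kappa-v_i)}\kappa\le\kappa,\qquad o_{i-1}\le p\lambda\,2^{(i-1)\lambda}\le2^{i\lambda}.$$

Their sum is at most $\kappa_i(h+1)$.

*The width is at most $r$.* Store $i$ can be non-empty only at heights $h$ with $(i-1)\lambda<h<(i+p)\lambda$. At each height this allows at most $p+1$ stores. The update is affine in the contents of either child, so each slice at a node is an affine function of the contents of these stores. The width is therefore at most $p+2=r$.

*Derivatives are small.* Differentiating (5) with respect to $u_i$ gives $1-\partial o_i/\partial u_i$ in store $i$ and $\partial o_i/\partial u_i\in[0,1]$ in store $i+1$. The Jacobian of a merge thus has non-negative entries and column sums at most 1. All partial derivatives of the output lie in $[0,2^{-k'}]$.

*Little is discarded.* Store $i<H$ is emptied at $2^{k'-(i+p)\lambda}$ nodes, each of which loses at most $2^{i\lambda}(p\lambda+1)$. The total loss, divided by $2^{k'}$, is at most

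$$H(p\lambda+1)2^{-p\lambda}\le\frac k\lambda\cdot\frac{2p\lambda}{8pk}=\frac14.$$

At the root only store $H$ remains. The output is therefore at least the mean input minus $1/4$.

*A non-zero output is rare.* Feed in independent outputs of the lower part. Let $\Pi_i$ be the maximum, over nodes, of the probability that store $i$ is non-empty. A union bound over leaves gives $\Pi_0\le M/(2M^2)$.

Suppose that store $i\ge1$ is non-empty at a node. Then some node in its subtree, of height greater than $(i-1)\lambda$, has two children whose stores $i-1$ are both non-empty. There are at most $M$ candidates, and siblings are independent. Hence

$$M\Pi_i\le(M\Pi_{i-1})^2,\qquad\text{so}\qquad\Pi_H\le2^{-2^H}.$$

*Proof of the lower bound in Theorem 1.* The combined amplifier satisfies Lemma 5 with $\Lambda=1$, $\pi=2^{-7}$ and $\rho=2^{-2^H}$. Since $H=(p+o(1))\log d/\log\log d$, the bound follows. ∎

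### Hard problems of logarithmic rank

Let $q\ge1$ be an integer with $2q+1\le r$. On the perfect tree of height $k$, define random variables $Z_t\in\{0,1/(2q),\dots,1\}$ using independent uniform variables $U_t\in[0,1)$. At leaf $i$, put $Z_t=1$ if $U_t<y_i$ and $Z_t=0$ otherwise. At an internal node, put

$$Z_t=\frac{\lfloor q(Z_a+Z_b)+U_t\rfloor}{2q}.$$

This is an unbiased rounding of the average of the children, and it exceeds that average by at most $1/(4q)$. If $t$ is the root or its height is a positive multiple of $q$, then replace $Z_t$ by $\max(0,2Z_t-1)$. These threshold steps divide the tree into $J=\lceil k/q\rceil$ layers. Define $\Phi(y)=\mathbb E\,Z_{\rm root}$.

The distribution of $Z_t$ is bilinear in those of its children, and its $2q+1$ probabilities sum to 1. Hence $\Phi$ is an amplifier of width at most $r$, and $\Phi(1,\dots,1)=1$.

For fixed $U_t$, every operation is non-decreasing. When one input is increased, the expected increase is halved at each merge and at most doubled at each threshold. Thus $0\le\partial_i\Phi\le2^J/n$.

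Within one layer, rounding adds at most $1/4$ to the mean of the inputs. A positive output therefore requires more than a quarter of those inputs to be positive. It follows that $\Phi(y)\ne0$ requires at least $u=\lceil4^{-J}n\rceil$ non-zero coordinates. For $\pi=4^{-J}/6$, this event has probability at most

$$\binom nu\pi^u\le(en\pi/u)^u\le2^{-4^{-J}n}.$$

Lemma 5 now gives

$$Q(\varepsilon,d,r)\ge2^{4^{-J}d/2-1}-1\qquad\text{for }\varepsilon<8^{-J}/48.$$

*Proof of the lower bound in Theorem 2, and of the Corollary.* If $r\ge c\log d$, take $q=\lfloor(r-1)/2\rfloor$. Then $J\le\lceil3/c\rceil$ for large $d$, which proves Theorem 2. For the Corollary take $q=k$, so that $J=1$. The slices of $f_z$ at variable $i$ lie in the span of $1$ and $\psi(x_i-z_i)$, so its multilinear rank is at most 2. ∎

### Stability under perturbations

We use John's theorem [20]: every norm $\|\cdot\|$ on a real space of dimension at most $m$ admits a Euclidean norm $|\cdot|$ with $\|v\|\le|v|\le\sqrt m\,\|v\|$.

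*Proof of Theorem 4.* Put $\theta=\varepsilon/(100dr)$, so that $\tau=\theta^{D+1}$. Choose any $f'$ that satisfies the hypotheses on $f$ and fits the data to within $\tau$. It suffices to prove that $|f-f'|\le3\varepsilon/8$ on the grid, because a grid minimizer of $f'$ then has the required accuracy.

Let $\varphi$ be the difference of the two rank-$r$ approximants, restricted to the grid. It has rank at most $2r$. Moreover, $|\varphi|\le4\tau$ on $B_D$ and $|\varphi|\le3$ everywhere.

Let $V_t$ be the span of its slices at $t$, and let $e_y\in V_t^*$ be evaluation at $y$. Define two norms on $V_t^*$ by

$$\|v\|=\min\sum_y|c_y|,\qquad\|v\|_\theta=\min\sum_y|c_y|\theta^{-|y|},$$

where both minima run over representations $v=\sum_yc_ye_y$. Since $V_t\subseteq V_a\otimes V_b$, functionals at the children have a product in $V_t^*$, and both norms are submultiplicative.

Take the Euclidean norms $|\cdot|$ and $|\cdot|_\theta$ supplied by John's theorem. Choose a basis $(b_i)$ orthogonal for both, with $|b_i|=1$ and $|b_i|_\theta=\theta^{-\alpha_i}$. Since $\|\cdot\|_\theta\ge\|\cdot\|$ and $\theta<1/\sqrt{2r}$, each $\alpha_i>-1$. Let $A_t$ consist of the integers in $[1,D]$ that lie in some interval $(\alpha_i-1,\alpha_i+2)$. Then $|A_t|\le6r$, so there is a safe set $S$ with $|S|\le\varepsilon d/8$.

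Fix a grid point $y$ with $y_S=0$, and put $\kappa=\sqrt{2r}\,\theta$. We construct $v_t\in V_t^*$ such that

$$\|v_t\|_\theta\le\theta^{-\ell_t},\qquad\|v_t-e_{y_t}\|\le(1+\kappa)^{|t|-1}-1.\tag{6}$$

At a leaf, take $v_t=e_{y_t}$. At an internal node, let $v$ be the product of $v_a$ and $v_b$, and let $j=\ell_a+\ell_b\le D$. Then

$$\|v\|_\theta\le\theta^{-j},\qquad\|v-e_{y_t}\|\le(1+\kappa)^{|t|-2}-1,\qquad\|v\|\le2.$$

If $j\in A_t\cup\{0\}$, take $v_t=v$. Otherwise, each $\alpha_i$ is either at least $j+1$ or at most $j-2$. Obtain $v_t$ by deleting the components of the first kind. The deleted part has norm $\|\cdot\|$ at most $\theta^{j+1}|v|_\theta\le\kappa$, which gives the second bound in (6).

If no component remains, the first bound is trivial. Otherwise let $\alpha$ be the largest remaining exponent. Then

$$\|v_t\|_\theta\le\theta^{-\alpha}|v|\le2\sqrt{2r}\,\theta^{-\alpha}\le\theta^{-(\lceil\alpha\rceil+1)}.$$

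The integer $\lceil\alpha\rceil+1$ is a level smaller than $j$, so it is at most $\ell_t$. This proves (6).

At the root, $\max_z\theta^{|z|}|\varphi(z)|\le4\theta^{D+1}$. Hence (6) gives

$$|\varphi(y)|\le4\theta+3\big((1+\kappa)^d-1\big)\le4\theta+6d\kappa.$$

It follows that $|f(y)-f'(y)|\le12dr\theta\le\varepsilon/8$. By (1), changing the coordinates in $S$ adds at most $\varepsilon/4$ to this difference. ∎

## Data availability

No data were generated or analysed.
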